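# The Price of Honest Confidence Intervals for the Optimal Performance of a Convex Black Box

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence interval (CI) for the optimal performance of a noisy black box is *honest* if its level holds for all admissible performance functions at once. We determine the price of honesty when only convexity is assumed. Suppose there are $p$ parameters, $n$ outputs and a known bound $\sigma^2$ on the output variance. We give an algorithm whose CI has level $1-\alpha$ for every $n$ and every continuous convex function on a convex body. If the function is $C^3$ near an interior minimizer with Hessian $H\succ0$, then as $n\to\infty$ the length is $O(p\,\sigma\sqrt{\log(1/\alpha)/n})$ with high probability. Under Gaussian noise, no honest procedure improves on this at any such function by more than a universal factor.

If a strong convexity modulus $\lambda$ is known, $p$ is replaced by the solution of $D=\operatorname{tr}H(H+\lambda DI)^{-1}$, and this is sharp when $H\succeq2\lambda I$. Finally, smooth functions are nearly the hardest to certify: at any continuous convex function, an honest procedure tailored to that function achieves the factor $p\log(2p)$.

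## 1 Introduction

A manager who tunes a complex system by experiment needs a good decision, and also a reliable statement of how good the best decision can be. Lian, Hu, Wu and Zheng (2025) call these the dual tasks of optimization and statistical inference. Half of the second task is easy, since the performance of any decision bounds the minimum from above. The difficult half is to certify that no untried decision is much better.

Let $\Theta\subset\mathbb R^p$ be a compact convex set with nonempty interior. For an input $\theta\in\Theta$, the black box returns
$$Y(\theta)=\mu(\theta)+\zeta_\theta,$$
where the noise has mean zero. Inputs may be chosen adaptively and at random, and at most $n$ outputs are observed. We write $g^*=\min_\Theta g$ for any continuous $g$. An interval $I_n$ is *honest* over a class of functions (Li, 1989) if $\mathsf P_\mu(\mu^*\in I_n)\ge1-\alpha$ for every $\mu$ in the class.

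For smooth functions with a nondegenerate minimum, $\mu^*$ can be estimated at the rate $n^{-1/2}$ (Mokkadem and Pelletier, 2007; Belitser et al., 2012; Akhavan et al., 2020). Wu et al. (2022) obtain a central limit theorem whose variance is nearly that of an oracle who knows the minimizer. Lian et al. (2025) accept a longer interval in exchange for faster convergence of its coverage probability. These limit theorems treat one function at a time. They do not say how many outputs are needed before the interval can be trusted for the system at hand.

Guarantees that rest on convexity are available in other settings. Mak et al. (1999) and Lan et al. (2012) bound the optimal value of a stochastic program, using sampled objective functions or stochastic subgradients. Cai et al. (2013, 2024) study the shortest honest interval at each individual convex function of one variable under a passive design. We adopt their function-by-function viewpoint.

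For a black box, an honest interval can also be obtained from the worst-case guarantee of an optimizer. For bounded convex functions, the methods of Lattimore and György (2023) and Fokkema et al. (2024) lead to a dimension factor of at least $p^{3/2}$. Recent progress on this search problem includes the upper bounds of arXiv:2612.49284 and the lower bounds of Rajaraman and Han (2026). Such results do not determine how short an honest interval can be at a given function.

Our contributions are as follows.

- We give an algorithm that is honest over all continuous convex functions at every sample size, given a bound on the variance. At smooth functions with a nondegenerate interior minimizer, it finds the minimizer at the rate $n^{-1/3}$, and its CI is asymptotically $O(p)$ times as long as the oracle's (Theorem 1).
- Under Gaussian noise, the factor $p$ is necessary at each of these functions (Theorem 2). In particular, intervals of oracle length have worst-case asymptotic coverage at most $\alpha+O(1/p)$, even among $C^3$ strongly convex functions (Corollary 1).
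- With a known strong convexity modulus $\lambda$, the factor becomes an explicit effective dimension between $\sqrt p/2$ and $p$. The matching lower bound requires $H\succeq2\lambda I$.
- For every continuous convex function, smooth or not, we construct a sampling distribution that separates it from all convex functions with a different optimal value (Theorem 3). Its dependence on $p$ is optimal up to one logarithm. It yields an honest interval, tailored to that function, with the factor $p\log(2p)$ (Corollary 2).

Section 2 describes the algorithm, and Section 3 analyzes its coverage and length. Section 4 compares it with all other procedures and treats arbitrary convex functions. Section 5 concludes. The proofs are in the appendices.

## 2 Algorithm

Throughout, $0<\alpha\le1/10$, the norm is Euclidean, and $c,C,c_1,C_0$ are positive universal constants. For $\lambda\ge0$, let $\mathcal C_\lambda$ be the class of continuous functions $g$ on $\Theta$ for which $g-\frac\lambda2\|\cdot\|^2$ is convex. The user supplies $\lambda$. The main case is $\lambda=0$.

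For a positive definite matrix $H\succeq\lambda I$, define the *effective dimension* $D=D_\lambda(H)$ as the unique positive solution of
$$D=\operatorname{tr}\big[H(H+\lambda DI)^{-1}\big].\tag{1}$$
The right side is continuous and nonincreasing in $D$, so the solution exists and is continuous in $H$. Clearly $D_0(H)=p$. Since $H\succeq\lambda I$ gives $D(1+D)\ge p$, we always have
$$\sqrt p/2\le D\le p.\tag{2}$$
If $H=\kappa\lambda I$, then $D(\kappa+D)=\kappa p$, so $D$ has the order $\min\{p,\sqrt{\kappa p}\}$.

### 2.1 Algorithm description

The algorithm first fits a quadratic model and then audits it with fresh outputs.

**Optimization stage.** Spread at most $n/4$ outputs equally over an $n^{-1/(4p)}$-net of $\Theta$ with $O(n^{1/4})$ points, and select the point with the smallest sample mean. Then take $\lceil\log_2(8p)\rceil$ Newton steps, which share at most $n/4$ further outputs equally.

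With $h=n^{-1/6}$, a step from $\theta$ samples the points $\theta$, $\theta\pm he_i$ and $\theta+h(e_i+e_j)$ equally often. It estimates the gradient by central differences and the Hessian by forward second differences.

Let $\hat\theta$ be the last iterate and $\hat H$ the last Hessian estimate. If the budget is too small, a Hessian estimate is singular, or a point leaves $\Theta$, take instead any $\hat\theta\in\Theta$ and $\hat H=I$. Finally, raise all eigenvalues of $\hat H$ to at least $\max\{\lambda,1/n\}$.

**Algorithm 1 (optimization with an honest interval).**

1. Run the optimization stage, and put $\hat D=D_\lambda(\hat H)$.
2. For $k=0,1,\dots$, set
$$\varepsilon_k=2^kC_0\,\sigma\sqrt{\frac{\log(1/\alpha)}n},\quad \alpha_k=\frac{\alpha}{2^{k+2}},\quad \tau_k=\Big\lceil\frac{1600\sigma^2}{\varepsilon_k^2}\Big\rceil,\quad M_k=\Big\lceil2500\log\frac1{\alpha_k}\Big\rceil,$$
and perform the following round. A *batch mean* is the average of $\tau_k$ new outputs at one input.
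   - (a) If fewer than $2M_k\tau_k$ outputs remain, return $\hat\theta$ and $I_n=\mathbb R$.
   - (b) Let $m_k$ be a median of $M_k$ batch means at $\hat\theta$. Put $q_k(\theta)=m_k+\frac12(\theta-\hat\theta)^\top\hat H(\theta-\hat\theta)$.
   - (c) Draw $M_k$ independent points from $\mathcal N\big(\hat\theta,\,80\varepsilon_k(\hat H+\lambda\hat DI)^{-1}\big)$. Flag a point if it lies outside $\Theta$, or if a batch mean there differs from $q_k$ by more than $3\varepsilon_k/4$.
   - (d) If at most $0.035M_k$ points are flagged, accept, and return $\hat\theta$ and
$$I_n=[\,m_k-510\hat D\varepsilon_k,\ m_k+\varepsilon_k\,].$$

The constant $C_0$ is fixed in Appendix B.3. No constant has been optimized.

### 2.2 On the audit

The following comments are informal and are not used in the proofs.

**Why a few points suffice.** The number $M_k$ does not depend on $p$, so the audit points need not span $\mathbb R^p$. They work because they are drawn after $\mu$ is fixed. A convex function with an unexpectedly low value somewhere must disagree with the quadratic model on a constant fraction of the Gaussian measure.

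**Why the dimension appears.** Take $\mu(\theta)=\|\theta\|^2/2$. Pull its graph down to $-\omega$ at a point at distance $\sqrt{p\omega}$ in a random direction, and take the convex hull. The minimum falls by $\omega$. Any fixed input is nearly orthogonal to that direction, however, and the value there typically changes by only about $\omega/p$.

## 3 Convergence Analysis

**Assumptions.**

- **A1.** Given its input $\theta$, each output is independent of the past and has mean $\mu(\theta)$ and variance at most $\sigma^2$. The bound $\sigma>0$ is known.
- **A2.** $\mu\in\mathcal C_\lambda$.
- **A3.** $\mu$ has a minimizer $\theta^*$ in the interior of $\Theta$, is three times continuously differentiable near $\theta^*$, and $H=\nabla^2\mu(\theta^*)\succ0$.

*Remark 1.* Coverage uses only A1 and A2. Assumption A3 is used to describe the length of the interval and the accuracy of $\hat\theta$. The conditions of Lian et al. (2025) on $\mu$ imply A2 with $\lambda=0$, as well as A3. Some known restriction on the noise is needed even for an honest CI for a single mean (Bahadur and Savage, 1956).

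The optimization stage has the classical rate of central finite differences.

**Proposition 1.** *Under A1–A3, $\|\hat\theta-\theta^*\|=O_{\mathsf P}(n^{-1/3})$ and $\hat H\to H$ in probability.*

The proof is in Appendix B.1. Any optimizer with these two properties may be substituted.

### 3.1 A certificate from a Gaussian sample

The next lemma turns approximate agreement on most of a small neighborhood into a lower bound on all of $\Theta$. It is proved in Appendix B.2.

**Lemma 1.** *Let $H\succeq\lambda I$ be positive definite, $D=D_\lambda(H)$ and $\varepsilon>0$. Put*
$$q(\theta)=m+\tfrac12(\theta-\theta_0)^\top H(\theta-\theta_0),\qquad X\sim\mathcal N\big(\theta_0,\,80\varepsilon(H+\lambda DI)^{-1}\big).$$
*If $g\in\mathcal C_\lambda$ and $\mathsf P\big(X\in\Theta,\ |g(X)-q(X)|\le\varepsilon\big)\ge0.95$, then $g^*\ge m-510D\varepsilon$.*

### 3.2 Coverage and length

**Theorem 1.** *Algorithm 1 has the following properties.*

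*(i) Under A1 and A2, for every $n$,*
$$\mathsf P\big([\mu^*,\mu(\hat\theta)]\subset I_n\big)\ge1-\alpha.$$

*(ii) Under A1–A3, for every integer $k\ge0$,*
$$\limsup_{n\to\infty}\ \mathsf P\left(|I_n|>2^k\,C\,D_\lambda(H)\,\sigma\sqrt{\frac{\log(1/\alpha)}n}\right)\le2^{-k-1}\alpha.$$

The proof is in Appendix B.3.

*Remark 2.* By (i), the length $|I_n|$ is also a confidence bound on the optimality gap of $\hat\theta$. This holds even when the optimization stage fails. A poor quadratic model lengthens the interval, possibly to the whole line, but does not invalidate it.

## 4 Comparative Analysis

An oracle who knows $\theta^*$ obtains length of order $\sigma\sqrt{\log(1/\alpha)/n}$. We first show that the extra factor in Theorem 1 is unavoidable. We then ask whether any convex function requires a larger one.

### 4.1 A matching lower bound at smooth functions

Fix $\mu$ satisfying A2 and A3. Let $\mathcal G(\mu)$ consist of the functions $g$ such that

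- $g$ satisfies A2 and A3;
- $g-\mu$ is infinitely differentiable, with compact support in the interior of $\Theta$;
- $g$ is strongly convex, with some positive modulus, if $\mu$ is.

If $\mu$ satisfies the conditions of Lian et al. (2025), so does every member of $\mathcal G(\mu)$.

**Lemma 2.** *Suppose that A2 and A3 hold and $H\succeq2\lambda I$. Put $D=D_\lambda(H)$. For every sufficiently small $\omega>0$, there are functions $g_s\in\mathcal G(\mu)$, indexed by $s\in\{-1,1\}^p$, such that*
$$g_s^*\le\mu^*-c_1\omega\quad\text{for all }s,\qquad 2^{-p}\sum_s\big(g_s(\theta)-\mu(\theta)\big)^2\le\frac{\omega^2}{D^2}\quad\text{for all }\theta\in\Theta.$$

The proof is in Appendix B.4. Bakhtiari et al. (2025) used cones attached to a paraboloid to bound the information ratio of convex bandits from below. We combine such a cone with a local tilt and with weights adapted to $H$, which together produce the effective dimension.

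**Theorem 2.** *Let the noise be $\mathcal N(0,\sigma^2)$. Suppose that $\mu$ satisfies A2 and A3 with $H\succeq2\lambda I$, which is automatic if $\lambda=0$. Consider any sequence of randomized adaptive procedures using at most $n$ outputs, with*
$$\liminf_{n\to\infty}\ \inf_{g\in\mathcal G(\mu)}\mathsf P_g(g^*\in I_n)\ge1-\alpha.$$
*Then, for all sufficiently large $n$,*
$$\mathsf P_\mu\left(|I_n|\ge c\,D_\lambda(H)\,\sigma\sqrt{\frac{\log(1/\alpha)}n}\right)>\frac12.$$

The procedure in Theorem 2 may be designed with full knowledge of $\mu$. Hence Algorithm 1, which has no such knowledge, has asymptotically the optimal order of median length at each of these functions.

**Corollary 1.** *Let $\lambda=0$, let the noise be $\mathcal N(0,\sigma^2)$, and let $\mu$ satisfy A2 and A3. Suppose that $\liminf_n\mathsf P_\mu(\mu^*\in I_n)\ge1-\alpha$ and $\mathsf P_\mu(|I_n|\le K\sigma/\sqrt n)\to1$ for some $K>0$. Then*
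$$\limsup_{n\to\infty}\ \inf_{g\in\mathcal G(\mu)}\mathsf P_g(g^*\in I_n)\le\alpha+CK/p.$$

Both results are proved in Appendix B.5.

*Remark 3.* The lower bound uses the fact that no numerical bound on the third derivatives is given. With such a bound, a known $\lambda>0$ and known bounds on the lower derivatives, the risk bound of Akhavan et al. (2020) gives an honest interval whose leading term is free of $p$.

### 4.2 Comparison with arbitrary convex functions

We now allow kinks, flat regions and minimizers on the boundary.

**Theorem 3.** *For every $f\in\mathcal C_0$ and $\omega>0$, there is a probability measure $\pi$ on $\{f\le f^*+\omega\}$ such that every $g\in\mathcal C_0$ with $|g^*-f^*|\ge\omega$ satisfies*
$$\int\min\{|g-f|,\omega\}\,d\pi\ \ge\ \frac{c\,\omega}{p\log(2p)}.\tag{3}$$

The proof is in Appendix B.6. By Lemma 2, the denominator cannot be replaced by $o(p)$.

*Remark 4.* Measures of this kind were introduced for convex bandits by Bubeck and Eldan (2016), with a much higher power of $p$. The construction of Lattimore (2020) corresponds to a root mean square separation of $\omega/p^2$, up to logarithms. The bound (3) involves no Lipschitz constant, no geometry of $\Theta$ and no logarithm of $\omega$. Gaussian sampling combined with a gauge function appears in Fokkema et al. (2024). Our Gaussian is a variational approximation (see Opper and Archambeau, 2009) for a tilted gauge in dimension $p+1$.

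Think of $f$ as a metamodel of the system, supplied for example by a simulator. Its predicted optimal value can be validated as follows.

**Corollary 2.** *Let $f\in\mathcal C_0$ and $\omega>0$ be given. Suppose that A1 holds and $\mu\in\mathcal C_0$. There is a test using at most*
$$C\log(1/\alpha)\left[\frac{\sigma^2p^2\log^2(2p)}{\omega^2}+p\log^4(2p)\right]$$
*outputs with the following properties.*

- *If $|\mu^*-f^*|\ge\omega$, it rejects with probability at least $1-\alpha$.*
- *If $|\mu-f|\le c\,\omega/(p\log(2p))$ on $\{f\le f^*+\omega\}$, it accepts with probability at least $1-\alpha$.*

*Consequently, for $n\ge Cp\log^4(2p)\log(1/\alpha)$, there is a procedure depending on $f$ that is honest over $\mathcal C_0$ and satisfies*
$$\mathsf P_f\left(|I_n|\le C\,p\log(2p)\,\sigma\sqrt{\frac{\log(1/\alpha)}n}\right)\ge1-\alpha.$$

The proof is in Appendix B.7.

### Summary

Table 1 compares the intervals at a fixed level $\alpha$. By the last two rows, no convex function is asymptotically harder to certify than a nondegenerate quadratic with an interior minimizer, apart from a factor $O(\log(2p))$.

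**Table 1.** Orders of the length. Here $\gamma$ is the smoothing step of Lian et al., with $n\gamma\to\infty$ and a fixed batch size.

| Method | Coverage | Length | Where the length holds |
|---|---|---|---|
| Lian et al. (2025) | pointwise limit | $\sigma\sqrt\gamma$ | $C^3$, strongly convex |
| Wu et al. (2022) | pointwise limit | $\sigma/\sqrt n$ | $C^3$, strongly convex |
| Algorithm 1, $\lambda>0$ | all $n$, all of $\mathcal C_\lambda$ | $D_\lambda(H)\sigma/\sqrt n$ | A3; optimal if $H\succeq2\lambda I$ |
| Algorithm 1, $\lambda=0$ | all $n$, all of $\mathcal C_0$ | $p\sigma/\sqrt n$ | A3; optimal |
| Corollary 2 | all of $\mathcal C_0$, nonasymptotic | $p\log(2p)\sigma/\sqrt n$ | any prescribed $f\in\mathcal C_0$ |

## 5 Conclusion

A convex black box with a smooth nondegenerate interior minimum can be optimized and given an honest CI in one experiment. Relative to the oracle, the interval must asymptotically be longer by a factor of order $p$, and this factor suffices. A known strong convexity modulus reduces the factor to the effective dimension (1).

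Several questions remain. Our length bound for Algorithm 1 is asymptotic in $n$ at a fixed function, and its constants are too large for direct use. The lower bound does not cover Hessians with an eigenvalue below $2\lambda$. We do not know whether the logarithm in Theorem 3 is needed. Finally, Corollary 2 takes the metamodel as given and leaves aside the cost of learning it when A3 fails.

## Appendix A: Auxiliary Facts

We use the following standard results.

**(F1) Median of means.** Under A1, $\mu(\theta)$ can be estimated within $a$, with failure probability at most $\beta\le1/2$, from $C(1+\sigma^2/a^2)\log(1/\beta)$ outputs. This follows from the inequalities of Chebyshev and Hoeffding.

**(F2) Divergences.** Under $\mathcal N(0,\sigma^2)$ noise, a procedure with inputs $\theta_1,\theta_2,\dots$ satisfies
$$\mathrm{KL}(\mathsf P_\mu\|\mathsf P_g)=\frac1{2\sigma^2}\,\mathsf E_\mu\sum_i(g-\mu)^2(\theta_i).$$
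For any laws $P,Q$ and event $E$, we have $\mathrm{KL}(P\|Q)\ge P(E)\log(1/Q(E))-\log2$. Pinsker's inequality states that $|P(E)-Q(E)|\le\sqrt{\mathrm{KL}(P\|Q)/2}$.

**(F3) Khintchine's inequality.** A linear combination $b$ of independent uniform signs satisfies $\mathsf Eb^8\le105(\mathsf Eb^2)^4$.

**(F4) Minkowski–Radon.** A convex body $K\subset\mathbb R^d$ with centroid $z_c$ satisfies $-(K-z_c)\subset d\,(K-z_c)$.

## Appendix B: Proofs

### B.1 Proof of Proposition 1

Implicit constants here may depend on $\mu$, $\Theta$ and $\sigma$. Each of the $O(n^{1/4})$ sample means on the net has variance $O(n^{-3/4})$. Their largest error is therefore $O_{\mathsf P}(n^{-1/4})$. By A3, some point of the net has optimality gap $O(n^{-1/(2p)})$.

Convexity, compactness and $H\succ0$ imply that $\mu-\mu^*$ is at least a positive multiple of $\|\theta-\theta^*\|^2$ on $\Theta$. The selected point is thus at distance $r_0=O_{\mathsf P}(n^{-1/(8p)})$ from $\theta^*$.

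Near $\theta^*$, the gradient estimate has error $O_{\mathsf P}(h^2+n^{-1/2}h^{-1})=O_{\mathsf P}(n^{-1/3})$. The Hessian estimate has error $O_{\mathsf P}(h+n^{-1/2}h^{-2})=O_{\mathsf P}(n^{-1/6})$. By induction, each step is feasible with probability tending to one, and the successive distances to $\theta^*$ satisfy
$$r_{j+1}=O_{\mathsf P}\big(r_j^2+r_jn^{-1/6}+n^{-1/3}\big)=O_{\mathsf P}\big(r_j^2+n^{-1/3}\big).$$
After $\lceil\log_2(8p)\rceil$ steps the distance is $O_{\mathsf P}(n^{-1/3})$. The last Hessian estimate is consistent. Raising its eigenvalues preserves consistency, because $H\succ0$ and $H\succeq\lambda I$. ∎

### B.2 Proof of Lemma 1

Assume that $\theta_0=0$ and $m=0$. Put
$$A=H-\lambda I,\qquad \Sigma=80\varepsilon(H+\lambda DI)^{-1},\qquad \phi=g-\tfrac\lambda2\|\cdot\|^2,\qquad \phi_0(y)=\tfrac12y^\top Ay.$$
Both $\phi$ and $\phi_0$ are convex. The set $G=\{y\in\Theta:|\phi(y)-\phi_0(y)|\le\varepsilon\}$ contains $X$ with probability at least $0.95$.

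Fix $x\in\Theta$, and define
$$\rho=\|\Sigma^{-1/2}x\|,\qquad t=\frac1{20(\rho+\sqrt p)},\qquad X'=(1-t)X+tx.$$
The divergence of the law of $X'$ from that of $X$ is
$$\tfrac12\Big[t^2\rho^2+p\big((1-t)^2-1-2\log(1-t)\big)\Big]\le\tfrac12t^2(\rho^2+3p).$$
By Pinsker's inequality, their total variation distance is at most $t(\rho+\sqrt p)=0.05$. Hence $\mathsf P(X'\notin G)\le0.1$.

Next, $\mathsf EX^\top AX\le\operatorname{tr}(H\Sigma)=80\varepsilon D$, so $\mathsf P(X^\top AX>800\varepsilon D)\le0.1$. Also, $x^\top AX$ is a centered Gaussian variable with standard deviation $\|\Sigma^{1/2}Ax\|$. It is at least half of this with probability greater than $0.3$. Since $0.05+0.1+0.1<0.3$, some realization satisfies
$$X,X'\in G,\qquad X^\top AX\le800\varepsilon D,\qquad x^\top AX\ge\tfrac12\|\Sigma^{1/2}Ax\|.$$

For this realization, convexity of $\phi$ gives
$$t\phi(x)\ge\phi(X')-(1-t)\phi(X)\ge\phi_0(X')-(1-t)\phi_0(X)-2\varepsilon.$$
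Convexity of $\phi_0$ gives $\phi_0(X')\ge\phi_0(X)+t(x-X)^\top AX$. Therefore
$$\phi(x)\ge x^\top AX-\tfrac12X^\top AX-\frac{2\varepsilon}t\ge\tfrac12\|\Sigma^{1/2}Ax\|-400\varepsilon D-40\varepsilon\sqrt p-40\varepsilon\rho.\tag{4}$$

It remains to absorb the last term. We have $80\varepsilon\Sigma^{-1}=A+\lambda(D+1)I$, and hence $\lambda(D+1)\Sigma\preceq80\varepsilon I$. It follows that
$$\begin{aligned}40\varepsilon\rho&=\tfrac12\big\|\Sigma^{1/2}\big(A+\lambda(D+1)I\big)x\big\|\\&\le\tfrac12\|\Sigma^{1/2}Ax\|+\tfrac12\sqrt{80\varepsilon\lambda(D+1)}\,\|x\|\\&\le\tfrac12\|\Sigma^{1/2}Ax\|+\tfrac\lambda2\|x\|^2+10\varepsilon(D+1).\end{aligned}$$
Substituting in (4) and using (2), we obtain
$$g(x)\ge-\varepsilon\big(400D+40\sqrt p+10(D+1)\big)\ge-510D\varepsilon.\qquad∎$$

### B.3 Proof of Theorem 1

**(i)** Condition on everything before round $k$, and suppose that the round is performed. By Chebyshev's inequality, a batch mean errs by more than $\varepsilon_k/4$ with probability at most $0.01$. Hoeffding's inequality then gives
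$$\mathsf P\big(|m_k-\mu(\hat\theta)|>\varepsilon_k/4\big)\le\alpha_k.\tag{5}$$

Condition also on $m_k$, and suppose that $\mu^*<m_k-510\hat D\varepsilon_k$. By Lemma 1, with probability greater than $0.05$ an audit point lies outside $\Theta$ or has $|\mu-q_k|>\varepsilon_k$. The flags are therefore independent events of probability at least $0.05\times0.99=0.0495$. By Hoeffding's inequality, the round accepts with probability at most
$$\exp\big(-2M_k\cdot0.0145^2\big)\le\alpha_k.$$

Thus round $k$ returns an interval that fails to contain $[\mu^*,\mu(\hat\theta)]$ with probability at most $2\alpha_k$. The claim follows from $\sum_k2\alpha_k=\alpha$.

**(ii)** Fix $k$. Rounds $0,\dots,k$ use at most
$$2\sum_{j\le k}M_j+\frac{3200\,n}{C_0^2\log(1/\alpha)}\sum_{j\ge0}4^{-j}M_j$$
outputs. Since $M_j\le C(j+1)\log(1/\alpha)$, a universal choice of $C_0$ makes the second term at most $n/4$. The first term does not depend on $n$. Hence these rounds fit in the budget for large $n$. For the analysis, generate round $k$ even if an earlier round accepts.

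By Proposition 1, an audit point $X$ of this round satisfies $\|X-\hat\theta\|=O_{\mathsf P}(n^{-1/4})$, and $\nabla\mu(\hat\theta)=O_{\mathsf P}(n^{-1/3})$. So $X\in\Theta$ with probability tending to one, and Taylor's formula gives
$$\mu(X)-\mu(\hat\theta)-\tfrac12(X-\hat\theta)^\top\hat H(X-\hat\theta)=o_{\mathsf P}(n^{-1/2}).$$
Since $M_k$ is fixed, with probability tending to one this quantity is at most $\varepsilon_k/4$ in absolute value at all audit points.

If also $|m_k-\mu(\hat\theta)|\le\varepsilon_k/4$, a point is flagged only when its batch mean errs by more than $\varepsilon_k/4$. The probability of more than $0.035M_k$ such errors is at most $\alpha_k$. Together with (5), this shows that round $k$ accepts with probability at least $1-2\alpha_k-o(1)$.

On that event the algorithm stops by round $k$, and $|I_n|\le512\hat D\varepsilon_k$ by (2). Finally, $\hat D\to D_\lambda(H)$ in probability. ∎

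### B.4 Proof of Lemma 2

We perturb $\|y\|^2/2$ on $\mathbb R^p$ and then transfer the perturbation to $\mu$. Let $\delta\in(0,1)$ be a sufficiently small universal constant.

**Step 1: weights.** Choose orthonormal coordinates in which $H=\operatorname{diag}(h_1,\dots,h_p)$ with $h_1\ge\dots\ge h_p$. Put $A=H-\lambda I$, so that $A\succeq H/2$. The numbers $w_i=h_i/(h_i+\lambda D)$ are nonincreasing, lie in $(0,1]$ and sum to $D$.

Let $k=\lceil D/2\rceil$ and $\bar w_i=\min\{w_i,w_k\}$. Then
$$D/2\le\sum_i\bar w_i\le D,\qquad \sum_i\bar w_i^2\ge w_k^2D/2.$$
For a sign vector $s$, define
$$x=\frac\delta4(s_i\bar w_i)_{i\le p},\qquad v=\frac\delta Ds,\qquad a=\langle v,x\rangle.$$
By (2) and the preceding bounds,
$$\|v\|\le2\delta,\qquad \frac{\delta^2}8\le a\le\frac{\delta^2}4,\qquad \|x\|^2\ge\Big(\frac{\delta w_k}4\Big)^2\frac D2.\tag{6}$$
Moreover $\lambda w_i/(h_i-\lambda)\le2\lambda/(h_i+\lambda D)\le2/D$, so
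$$\frac\lambda2x^\top A^{-1}x\le\frac{\delta^2}{32}\sum_i\frac{2w_i}D=\frac{\delta^2}{16}.\tag{7}$$

**Step 2: a local tilt.** Let $\chi(y)\in[0,1]$ be a fixed smooth function of $\|y\|^2$ that equals $1$ for $\|y\|\le1$ and $0$ for $\|y\|\ge2$. Its gradient and Hessian have universally bounded norms, and $\nabla\chi(y)$ is a bounded multiple of $y$. Put
$$\phi(y)=\tfrac12\|y\|^2-\langle v,y\rangle\chi(y).$$
For small $\delta$, (6) gives $\nabla^2\phi\succeq I/2$.

Let $e(y)=\phi(y)+\langle\nabla\phi(y),x-y\rangle+a$. Direct calculation gives
$$e(y)=\langle y,x\rangle-\tfrac12\|y\|^2+a(1-\chi(y))-\langle v,y\rangle\langle\nabla\chi(y),x-y\rangle.$$
The third term is at most $\delta\|y\|^2$. The last is at most $C\delta(|\langle y,x\rangle|+\|y\|^2)$ in absolute value. Write $b=\langle y/\|y\|,x\rangle$, with $b=0$ when $y=0$. For small $\delta$,
$$e(y)\le2|b|\,\|y\|-\tfrac14\|y\|^2\le4b^2.\tag{8}$$

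**Step 3: a cone.** Take the convex hull of $\phi$ and the point $(x,-a)$:
$$\psi(y)=\inf\big\{(1-t)\phi(z)-ta:\ y=(1-t)z+tx,\ 0\le t\le1\big\}.$$
This is a finite convex function with $\psi\le\phi$ and $\psi(x)\le-a$. For $t<1$ we have $z-y=\frac t{1-t}(y-x)$, so strong convexity yields
$$\phi(y)-\big[(1-t)\phi(z)-ta\big]\le t\,e(y)-\tfrac14t^2\|y-x\|^2.$$
The same inequality holds for $t=1$, which requires $y=x$. Thus $\phi(y)-\psi(y)$ is at most $e(y)_+$. For $y\ne x$ it is also at most $e(y)_+^2/\|y-x\|^2$.

If $b^2\le\|x\|^2/2$, then $\|y-x\|^2\ge\|x\|^2-b^2\ge\|x\|^2/2$, and we use the second bound. Otherwise we use the first. In both cases (8) gives
$$0\le\phi(y)-\psi(y)\le32b^4/\|x\|^2.$$
By (8), we also have $\psi(y)=\phi(y)$ when $\|y\|\ge8\|x\|$. So $u_s=\psi-\|\cdot\|^2/2$ is continuous and has compact support.

Now fix $y$ and let $s$ be uniform. Then $\mathsf Eb^2\le(\delta w_k/4)^2$ and $\mathsf E\langle v,y\rangle^2\chi(y)^2\le4\delta^2/D^2$. By (F3) and (6), for small $\delta$,
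$$\big(\mathsf Eu_s(y)^2\big)^{1/2}\le\frac{2\delta+41\delta^2}D\le\frac1D.\tag{9}$$

**Step 4: transfer to $\mu$.** Convolve each $u_s$ with the same smooth probability density supported in a ball of radius $\eta$ about the origin, and multiply by $1-\eta$. Call the result $\tilde u_s$. It is smooth and compactly supported, and $\nabla^2\tilde u_s\succeq-(1-\eta)I$. By Jensen's inequality it still satisfies (9). Fix $\eta>0$ so small that $\|x\|^2/2+\tilde u_s(x)\le-3a/4$ for every $s$. Define
$$g_s(\theta)=\mu(\theta)+\omega\,\tilde u_s\big(A^{1/2}(\theta-\theta^*)/\sqrt\omega\big).$$
The required mean square bound is (9).

As $\omega\to0$, the support of the perturbation shrinks to $\theta^*$. On a fixed small neighborhood of $\theta^*$,
$$\nabla^2g_s\succeq\nabla^2\mu-(1-\eta)A\succeq\lambda I+\eta A/2.$$
Off the support, $g_s=\mu$. Convexity is a local property, so for small $\omega$ we have $g_s\in\mathcal C_\lambda$, and $g_s$ is strongly convex if $\mu$ is.

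At $\theta=\theta^*+\sqrt\omega A^{-1/2}x$, Taylor's formula with (6) and (7) gives
$$\frac{g_s(\theta)-\mu^*}\omega=\frac{\|x\|^2}2+\frac\lambda2x^\top A^{-1}x+\tilde u_s(x)+o(1)\le-\frac{\delta^2}{32}+o(1).$$
Take $c_1=\delta^2/64$. Since $g_s^*<\mu^*$, the minimizer of $g_s$ lies in the support of the perturbation. Hence $g_s$ satisfies A3 and belongs to $\mathcal G(\mu)$. ∎

### B.5 Proofs of Theorem 2 and Corollary 1

For small $\omega$, average the identity in (F2) over the functions of Lemma 2. At least one of them, say $g$, satisfies
$$\mathrm{KL}(\mathsf P_\mu\|\mathsf P_g)\le\frac{n\omega^2}{2\sigma^2D^2}.\tag{10}$$
On the event $E=\{\mu^*\in I_n,\ |I_n|<c_1\omega\}$, the interval misses $g^*$.

For Theorem 2, take $\omega=0.4D\sigma\sqrt{\log(1/\alpha)/n}$. The right side of (10) is then $0.08\log(1/\alpha)$. Suppose that $\mathsf P_\mu(|I_n|<c_1\omega)\ge1/2$ for infinitely many $n$. Since $\mu,g\in\mathcal G(\mu)$, along these $n$ we have $\mathsf P_\mu(E)\ge0.4-o(1)$ and $\mathsf P_g(E)\le\alpha+o(1)$. By (F2) and $\alpha\le1/10$,
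$$\mathrm{KL}(\mathsf P_\mu\|\mathsf P_g)\ge0.4\log(1/\alpha)-\log2-o(1)\ge0.09\log(1/\alpha)-o(1).$$
This is a contradiction, and the theorem holds with $c=0.4c_1$.

For Corollary 1, we have $D=p$. Take $\omega=2K\sigma/(c_1\sqrt n)$. Then $\mathsf P_\mu(E)\ge1-\alpha-o(1)$. By (10) and Pinsker's inequality, $\mathsf P_g(E)\ge1-\alpha-K/(c_1p)-o(1)$. ∎

### B.6 Proof of Theorem 3

Normalize so that $f^*=0$ and $\omega=1$. Let $\theta_f$ minimize $f$, and put $d=p+1$. We replace $f$ and $g$ by sublinear functions on $\mathbb R^d$. A low minimum of $g$ then becomes a direction along which one of these functions never increases.

**Step 1: the gauge.** Consider the convex body
$$K=\{(\theta,t)\in\Theta\times\mathbb R:\ f(\theta)+|t|\le1\}.$$
By symmetry, its centroid has the form $z_c=(\theta_c,0)$. Translate $\Theta$ so that $(\theta_c+\theta_f)/2=0$. Then $f(0)\le1/2$ and $\frac12(K-z_c)\subset K$. In particular the origin is interior to $K$. By (F4),
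$$-K\subset K-K\subset(d+1)(K-z_c)\subset2(d+1)K.$$

Let $N(z)=\inf\{r>0:z\in rK\}$ be the gauge of $K$. For $z=(\theta,t)$, put
$$V(z)=2N(z)-t.$$
This function is sublinear. Since $|t|\le N(z)$,
$$N\le V\le3N,\qquad V(-z)\le6(d+1)V(z).\tag{11}$$

**Step 2: the measure.** Let $Z\sim\mathcal N(0,I_d)$. Choose $m\in\mathbb R^d$ and an invertible matrix $B$ to minimize
$$\mathsf EV(m+BZ)-\log|\det B|.$$
The first term is at least a positive multiple of $\|m\|+\|B\|$. The second is at least $-d\log\|B\|$ and tends to infinity as $\det B\to0$. So a minimizer exists.

Put $X=m+BZ$. For a unit vector $e$, put $Z_e=\langle Z,e\rangle$ and $\xi=\langle\nabla V(X),Be\rangle$. The function $V$ is Lipschitz and almost surely differentiable at $X$, so we may differentiate under the expectation. The variations $(m,B)\mapsto(1+r)(m,B)$, $m\mapsto m+rBe$ and $B\mapsto B(I+ree^\top)$ give, respectively,
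$$\mathsf EV(X)=d,\qquad \mathsf E\xi=0,\qquad \mathsf E[\xi Z_e]=1.\tag{12}$$

For $z\ne0$, let $\vartheta(z)$ consist of the first $p$ coordinates of $z/N(z)\in\partial K$. Define the probability measures
$$\pi_1(S)=\frac1d\,\mathsf E\big[V(X)\mathbf 1\{\vartheta(X)\in S\}\big],\qquad \pi=\frac13\big(\pi_1+\delta_0+\delta_{\theta_f}\big),$$
where $\delta_\theta$ is a point mass. The measure $\pi$ is supported on $\{f\le1\}$ and does not depend on $g$.

**Step 3: $V$ has positive slope in every direction on part of the space.** By Jensen's inequality, $V(m)\le d$. Using Jensen's inequality again, together with (11),
$$\frac{V(Be)+V(-Be)}{\sqrt{2\pi}}=\mathsf EV(Z_eBe)\le\mathsf EV(BZ)\le\mathsf EV(X)+V(-m)\le13d^2.$$
Sublinearity now gives $|\xi|\le\max\{V(Be),V(-Be)\}\le33d^2$.

Choose $R$ with $1\le R\le C\sqrt{\log d}$ and $33d^2\,\mathsf E[|Z_e|\mathbf 1\{|Z_e|>R\}]\le1/4$. Let $J=\mathbf 1\{|Z_e|\le R\}$. The last two identities in (12) imply
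$$\mathsf E[|\xi|J]\ge\frac3{4R},\qquad |\mathsf E[\xi J]|\le\frac1{4R}.$$
Consequently, for every unit vector $e$,
$$\mathsf E[\xi_+J]\ge\frac1{4R}.\tag{13}$$

**Step 4: the gauge of $g$.** If $g^*\ge1$, the atom at $\theta_f$ proves (3). If $|g(0)-f(0)|>1/4$, the atom at $0$ proves it. We may therefore assume that $g^*\le-1$ and $g(0)\le3/4$.

Put $G(\theta,t)=g(\theta)+|t|$ and $K'=\{z\in\Theta\times\mathbb R:G(z)\le1\}$. This convex body has the origin in its interior. Let $N'$ be its gauge, and put $W(z)=2N'(z)-t$.

If $\theta_g$ minimizes $g$, then $u=(\theta_g,2)\in K'$, so $W(u)\le0$. By sublinearity,
$$W(z+ru)\le W(z)\qquad\text{for all }z\in\mathbb R^d,\ r\ge0.\tag{14}$$

We next compare the two gauges. Let $b=(\theta,t)\in\partial K$ and $\Delta=|g(\theta)-f(\theta)|$. Then $G(b)\le1+\Delta$. By convexity and $G(0)\le3/4$,
$$G\Big(\frac b{1+4\Delta}\Big)\le\frac{1+\Delta+3\Delta}{1+4\Delta}=1.$$
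Hence $N'(b)\le1+4\Delta$.

Suppose that $r=N'(b)<1$. Then $b$ is interior to $K'$, so $\theta$ is interior to $\Theta$. Since $b\in\partial K$, this forces $f(\theta)+|t|=1$. As $b/r\in K'$, convexity gives
$$1-\Delta\le G(b)\le r+\tfrac34(1-r),$$
and so $r\ge1-4\Delta$. In all cases $|N'(b)-1|\le4\Delta$. Writing $\Delta(z)=|g-f|(\vartheta(z))$, homogeneity and (11) give
$$|W(z)-V(z)|\le8V(z)\Delta(z)\qquad(z\ne0).\tag{15}$$

**Step 5: two shifts.** Take $e=B^{-1}u/\|B^{-1}u\|$. Put
$$X_j=X+\frac jRBe\quad(j=1,2),\qquad F(z)=V(z)\min\{\Delta(z),1\}.$$
We claim that, almost surely,
$$\xi_+/R\le8F(X_1)+8F(X_2).\tag{16}$$
Suppose that $\xi>0$. Convexity and $V\ge0$ give $V(X_1)\ge\xi/R$ and $V(X_2)-V(X_1)\ge\xi/R$. If $\Delta(X_j)\ge1$ for some $j$, then $F(X_j)=V(X_j)\ge\xi/R$, and (16) holds. Otherwise, (14) gives $W(X_2)\le W(X_1)$, so
$$\xi/R\le V(X_2)-V(X_1)\le|W-V|(X_1)+|W-V|(X_2).$$
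Now (15) proves (16).

For $|\langle z,e\rangle|\le R$ and $0\le r\le2/R$, the standard Gaussian density at $z$ is at most $\exp(rR+r^2/2)\le\exp(4)$ times its value at $z+re$. Therefore $\mathsf E[JF(X_j)]\le\exp(4)\,\mathsf EF(X)$. Multiplying (16) by $J$, taking expectations and using (13), we obtain
$$\frac1{4R^2}\le16\exp(4)\,\mathsf EF(X)=16\exp(4)\,d\int\min\{|g-f|,1\}\,\mathrm d\pi_1.$$
Since $dR^2\le Cp\log(2p)$, this proves (3). ∎

### B.7 Proof of Corollary 2

We use the dyadic allocation known in property testing as Levin's work investment strategy (see Berman et al., 2014). Let $\pi$ be the measure of Theorem 3, and let $\varepsilon\le\omega$ be the right side of (3). Put $L=\lceil\log_2(\omega/\varepsilon)\rceil$.

For $j=0,\dots,L$, draw $n_j=6\cdot2^j(j+1)^2$ independent points from $\pi$. At each point, use (F1) to estimate $\mu$ within $2^{j-3}\varepsilon$, with failure probability at most $1/(10\cdot2^jn_j)$. Reject if, for some $j$, an estimate at level $j$ differs from $f$ by more than $2^{j-2}\varepsilon$.

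With probability at least $0.8$, all estimates have their stated accuracy. If $|\mu-f|\le\varepsilon/8$ on $\{f\le f^*+\omega\}$, the test then accepts.

Suppose instead that $|\mu^*-f^*|\ge\omega$. Put $P_j=\pi(|\mu-f|>2^{j-1}\varepsilon)$. By Theorem 3 and integration of the tail probability,
$$\varepsilon\le\int\min\{|\mu-f|,\omega\}\,\mathrm d\pi\le\frac\varepsilon2+\sum_{j=0}^L2^{j-1}\varepsilon P_j.$$
Thus $\sum_j2^jP_j\ge1$. Since $\sum_j(j+1)^{-2}<2$, some $j$ has $P_j\ge2^{-j-1}(j+1)^{-2}$. With probability at least $1-\exp(-3)>0.95$, a point drawn at this level has $|\mu-f|>2^{j-1}\varepsilon$. An accurate estimate there causes rejection.

Both error probabilities are therefore at most $1/4$. The number of outputs is at most
$$C\sum_{j=0}^L2^j(j+1)^3\Big(1+\frac{\sigma^2}{4^j\varepsilon^2}\Big)\le C\Big(\frac{\sigma^2}{\varepsilon^2}+p\log^4(2p)\Big).$$
A majority vote over $\lceil C\log(1/\alpha)\rceil$ repetitions reduces both error probabilities to $\alpha$.

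For the final statement, take $\omega=Cp\log(2p)\sigma\sqrt{\log(1/\alpha)/n}$, with the constants large enough that the test uses at most $n$ outputs. Report $[f^*-\omega,f^*+\omega]$ on acceptance and $\mathbb R$ otherwise. The rejection guarantee gives honesty over $\mathcal C_0$. The acceptance guarantee gives the stated length when $\mu=f$. ∎
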